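# Nested Semi-Infinite Programming: on the topological classification of generic minimax functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the functions obtained from a $C^d$-function, $d\ge2$, on a product of compact manifolds without boundary by $k$ alternating maximizations and minimizations. For every $k$ we show that structurally stable data are open and dense, and that their minimax functions are topologically equivalent to functions with finitely many conical singularities on distinct levels. For $k\ge4$ the converse holds: every such function is realized by stable data on suitable index manifolds. Stable minimax functions of $n$ variables are topologically Morse for all index manifolds exactly if $k\le2$, or $n=1$, or $k=3$ and $n\le3$.

**Keywords** Semi-Infinite Programming · Minimax function · Structural stability · Critical point theory

**AMS Subject Classification** 90C34 · 90C47 · 90C31 · 58K15

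## 1 Introduction and the main result

We consider optimization problems of the type

$$P(g)\colon\quad \text{minimize } \varphi_g(x)\quad\text{s.t.}\quad x\in X$$

with the *minimax function of depth* $k$

$$\varphi_g(x)=\max_{y_1\in Y_1}\ \min_{y_2\in Y_2}\ \max_{y_3\in Y_3}\cdots\ g(x,y_1,\dots,y_k).$$

Here $X,Y_1,\dots,Y_k$ are nonempty compact smooth manifolds without boundary, and $n:=\dim X\ge1$. The index manifolds $Y_i$ may be finite sets. The function $g$ is of class $C^d$, $2\le d\le\infty$.

The problem $P(g)$ can be rewritten as the nested semi-infinite problem

$$\min_{(x,t)}\ t\quad\text{s.t.}\quad \forall y_1\ \exists y_2\ \forall y_3\cdots:\ g(x,y_1,\dots,y_k)\le t.$$

Depth one is standard Semi-Infinite Programming. For depth two and finite $Y_2$, the constraint has the shape that describes the closure of a generic feasible set in Generalized Semi-Infinite Programming (GSIP), see [7]. General $Y_2$ leads to existence constraints [5]. Greater depth occurs when decisions and worst case disturbances alternate over several stages.

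For depth at most two the generic picture resembles that of smooth functions. Günzel, Jongen and Stein [7] proved that generic local minimizers in GSIP satisfy the Symmetric Reduction Ansatz. Jongen and Shikhman obtained a nonsmooth reduction at all Karush–Kuhn–Tucker points [8], and showed that passing a nondegenerate one attaches a single cell to the lower level set [9]. In singularity theory, the topological classification of generic maximum and minimax germs goes back to Matov [10]. Structural stability has been studied for finite problems, see [6], and for GSIP under constraint qualifications on both levels, see [12]. We ask what becomes of stability, classification and Morse theory for arbitrary depth.

Two continuous functions $f_0,f_1$ on $X$ are called *equivalent* if $f_1\circ\Phi=\tau\circ f_0$ with a homeomorphism $\Phi$ of $X$ and an increasing homeomorphism $\tau$ of $\mathbb R$. The same term is used for germs. If $\tau$ is a translation, we speak of *right equivalence*. The data $g$ are *structurally stable* if $\varphi_{\tilde g}$ is equivalent to $\varphi_g$ for all $\tilde g$ in a $C^2$-neighborhood of $g$. A function is *topologically Morse* if each of its germs is equivalent to a nonzero linear form or a nondegenerate quadratic form.

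By a *cone* we mean a function on $\mathbb R^n$ which is positively homogeneous of degree one, and smooth without critical points outside the origin. Its restriction to the unit sphere is an arbitrary smooth function with regular value zero. A function $f$ on $X$ is *conical* if there is a finite set $\Sigma$ with the following properties: $f$ is smooth without critical points on $X\setminus\Sigma$, it is injective on $\Sigma$, and $f-f(\bar x)$ agrees with a cone in a smooth chart centered at each $\bar x\in\Sigma$.

**Theorem 1 (Main result)** *For every $X$ as above the following assertions hold.*

(i) *For all $k$ and $Y_1,\dots,Y_k$, the structurally stable data form a $C^2$-open and $C^d$-dense set. For such data, $\varphi_g$ is equivalent to a conical function.*

(ii) *Let $k\ge4$. For every conical function $f$ on $X$ there exist $Y_1,\dots,Y_k$, each a sphere or a point, and structurally stable data $g$ such that $\varphi_g$ is equivalent to $f$.*

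(iii) *The minimax functions of structurally stable data of depth $k$ are topologically Morse for all choices of $Y_1,\dots,Y_k$ if and only if $k\le2$, or $n=1$, or $k=3$ and $n\le3$.*

Assertions (i) and (ii) give a complete global classification for each depth $k\ge4$, with the index manifolds free to vary. In particular, every stable type of any depth already occurs at depth four. By (iii), four cannot be replaced by three. On the torus, for instance, an open set of problems of depth four has only three critical points, one of them a monkey saddle (Remark 11). We do not claim novelty for the case $k\le2$ of (iii).

Non-Morse points are known for continuous selections of smooth functions [1,3]. There, one function may occupy several places of a max-min formula, and these places are perturbed together. An arbitrary perturbation of $g$ breaks such ties. In our examples the ties are enforced by the optimization over the $y_i$ itself.

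Section 2 provides the topological tools and the generic local structure. Theorem 1 is proved in Sect. 3.

## 2 Preliminaries

We write $\partial$ for Clarke's generalized gradient [4]. A continuous selection of finitely many $C^1$-functions is locally Lipschitz and directionally differentiable, and its generalized gradient lies in the convex hull of the active gradients [11].

### 2.1 Karush–Kuhn–Tucker points

Put $Y_0:=X$, $m_i:=\dim Y_i$ and $Z_i:=Y_0\times\dots\times Y_i$. Let $\varphi_k:=g$, and let $\varphi_{i-1}(z)$ be the maximum ($i$ odd) or minimum ($i$ even) of $\varphi_i(z,\cdot)$ on $Y_i$. Then $\varphi_0=\varphi_g$. A point of $Y_i$ attaining $\varphi_{i-1}(z)$ is an *optimal move* at $z$. Iterating the construction of the sets $V(x,y)$ in [7], we put $V_k(z):=\{Dg(z)\}$ and

$$V_{i-1}(z):=\operatorname{conv}\{\xi\mid(\xi,0)\in V_i(z,y)\text{ for an optimal move $y$ at $z$}\}.\tag{1}$$

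**Definition 2** A point $x\in X$ is a Karush–Kuhn–Tucker (shortly KKT) point if $0\in V_0(x)$.

**Lemma 3** *The mapping $(z,g)\mapsto V_i(z)$ is locally bounded and has a closed graph, where $g$ varies in the $C^1$-topology. Moreover, $\partial\varphi_i(z)\subset V_i(z)$.*

*Proof* We use backward induction. The first assertion follows from Carathéodory's theorem, the compactness of $Y_i$ and the continuity of $\varphi_i$ in $(z,g)$.

Let $\varphi_{i-1}$ be differentiable at $z$, and let $y$ be an optimal move. Then $\varphi_i-\varphi_{i-1}$ has an extremum at $(z,y)$. Hence $(D\varphi_{i-1}(z),0)\in\partial\varphi_i(z,y)$, and so $D\varphi_{i-1}(z)\in V_{i-1}(z)$. Taking limits and convex hulls proves the second assertion. □

### 2.2 Comparison of Lipschitz functions

A tangent vector at $x$ is an *ascent direction* of $f$ if all elements of $\partial f(x)$ are positive on it. Thus $f_0$ and $f_1$ have a common ascent direction at $x$ if and only if $0\notin\operatorname{conv}(\partial f_0(x)\cup\partial f_1(x))$. The next lemma is a Lipschitz version of a familiar flow argument from singularity theory.

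**Lemma 4** *Let $f_0,f_1$ be locally Lipschitz functions on a manifold. Suppose that they agree on a finite set $\Sigma$ and have a common ascent direction at every other point. Then their germs at each point of $\Sigma$ are right equivalent. If the manifold is compact, $f_0$ and $f_1$ are right equivalent.*

*Proof* Upper semicontinuity and a partition of unity yield a smooth unit vector field of common ascent directions outside $\Sigma$. Both functions increase along its trajectories, at a rate bounded away from zero on compact sets disjoint from $\Sigma$.

This has two consequences. First, a half trajectory which stays in a compact set converges to a point of $\Sigma$. Second, for $\bar x\in\Sigma$ and small $r>0$ there is a $\delta>0$ such that both functions change by at least $\delta$ on each arc of a trajectory joining the spheres of radii $r/2$ and $r$ around $\bar x$.

Let $\Phi(x)$ be the point of the trajectory through $x$ with $f_1(\Phi(x))=f_0(x)$, and let $\Phi$ fix $\Sigma$. In the compact case $\Phi$ is defined everywhere, since $f_0$ and $f_1$ map each trajectory onto the same open interval. In any case $\Phi$ is defined near $\bar x$. In fact, for $x$ near $\bar x$ each half trajectory through $x$ either tends to $\bar x$, where the functions agree, or changes $f_1$ by at least $\delta>|f_0(x)-f_1(x)|$.

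Strict monotonicity makes $\Phi$ continuous outside $\Sigma$. As $x\to\bar x$ we have $f_1(\Phi(x))-f_1(x)\to0$, so the second consequence gives $\Phi(x)\to\bar x$. Interchanging $f_0$ and $f_1$ produces the inverse of $\Phi$. □

**Lemma 5** *Let $F$ be Lipschitz on $X$, with ascent directions outside a finite set $\Sigma$ on which it is injective. Suppose that $F-F(\bar x)$ is positively homogeneous of degree one in a chart centered at each $\bar x\in\Sigma$. Then $F$ is equivalent to a conical function. Likewise, a positively homogeneous Lipschitz germ of degree one with ascent directions outside the origin is right equivalent to a cone.*

*Proof* Choose a continuous vector field $e$ outside $\Sigma$, constant along rays near $\Sigma$, on which all elements of $\partial F$ exceed $1$. In the charts around $\Sigma$ approximate $F$ by $\int F(Mx)\varrho(M)\,dM$, where $\varrho$ is a smooth probability density on the matrices near the identity. This preserves homogeneity. The result is smooth for $x\neq0$, because the linear group acts transitively on the nonzero vectors. In the remaining charts use convolution.

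By upper semicontinuity of $\partial F$, all sufficiently fine approximations have derivative greater than $1/2$ along $e$. Glue them by a fixed partition of unity which is locally constant near $\Sigma$. The terms containing derivatives of the partition tend to zero uniformly. Hence $e$ remains an ascent direction, and Lemma 4 applies. □

### 2.3 Trees in general position

Let $T$ be a finite tree with root $o$, all of whose leaves have depth $k$. Denote by $L_v$ the set of leaves descending from, or equal to, the node $v$. A *configuration* assigns to each node $v$ of depth $i$ a point $y_v\in Y_i$, with distinct points for siblings. We put $m_v:=m_i$ and collect the points on the path from $o$ to $v$ in $z_v\in Z_i$. The configuration is *optimal* if $y_w$ is an optimal move at $z_v$ for every child $w$ of every node $v$.

On the product of the manifold of configurations with the open simplex in $\mathbb R^{L_o}$ consider

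$$\mathcal L_T(y,\lambda):=\sum_{l\in L_o}\lambda_l\,g(z_l).$$

For one level, such sums are used in [2] to prove Sard theorems. Let $a_{lv}$ be the partial derivative of $g(z_l)$ with respect to $y_v$. For $\mu\in\mathbb R^{L_v}$ put

$$A_v\mu:=\sum_{l\in L_v}\mu_la_{lv},\qquad B_v\mu:=\sum_{l\in L_v}\mu_lD_{z_v}g(z_l).$$

Let $\lambda^v$ be the restriction of $\lambda$ to $L_v$, normalized to sum one. We call the pair $(a,\lambda)$ *stationary* if $A_v\lambda^v=0$ for all $v$. The point $(y,\lambda)$ is critical for $\mathcal L_T$ if and only if $(a,\lambda)$ is stationary and all values $g(z_l)$ agree.

Unwinding (1), and merging equal moves by convexity, we see that every KKT point is the root of an optimal critical point of some $\mathcal L_T$. Conversely, at an optimal critical point we have $B_v\lambda^v\in V_i(z_v)$ for each node $v$ of depth $i$.

For a stationary pair define

$$E_v:=\Big\{\mu\in\mathbb R^{L_v}\ \Big|\ \sum_l\mu_l=1,\ A_w(\mu|_{L_w})=0\text{ for all proper descendants $w$ of $v$}\Big\},$$

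$$E_v':=\{\mu\in E_v\mid A_v\mu=0\}.$$

Both affine spaces contain $\lambda^v$. Put $d_v:=\dim E_v$ and $e_v:=\dim E'_v$, and let an arrow denote the direction space. If $v$ is not a leaf, $E_v$ is the affine hull of the spaces $E'_w$ of its children, and

$$d_v+1=\sum_w(e_w+1).\tag{2}$$

We call $v$ *smooth* if $d_v\le m_v$, and *sharp* otherwise. This distinction is modeled on the two cases in [7, Sect. 3.2].

Starting at the leaves, we define finite indexed families $P_v$ in $E_v$ and $P'_v$ in $E'_v$. For a leaf, $P_v$ consists of the only point of $E_v$. Otherwise $P_v$ is the union of the families $P'_w$ of the children. We impose two conditions.

(G1) The point $\lambda^v$ is not a convex combination of $d_v$ or fewer members of $P_v$.

(G2) The map $A_v$ has rank $\min\{d_v,m_v\}$ on $\vec E_v$. If $v$ is sharp, then $0$ is not a convex combination of $m_v$ or fewer vectors $A_v\mu$, $\mu\in P_v$.

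For smooth $v$, let $P'_v$ consist of $\lambda^v$, which by (G2) is the only point of $E'_v$. For sharp $v$, call a subfamily $\gamma$ of $m_v+1$ members of $P_v$ a *basis* if $0\in\operatorname{conv}A_v\gamma$. By (G2) and Carathéodory's theorem, this convex hull is a simplex with $0$ in its interior. Hence $\operatorname{conv}\gamma$ contains exactly one point $\mu^\gamma$ of $E'_v$. These points form $P'_v$.

The pair $(a,\lambda)$ is *in general position* if (G1) and (G2) hold at all nodes.

**Lemma 6** *There is a residual set $\mathcal Y\subset C^\infty(Z_k)$ such that, for $g\in\mathcal Y$, distinct KKT points have distinct values, and each KKT point is the root of an optimal critical point of some $\mathcal L_T$ with the following properties.*

(a) *It is nondegenerate, and its continuation to all $C^\infty$-nearby data is optimal.*

(b) *The pair $(a,\lambda)$ is in general position.*

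(c) *Each $B_v$ is injective on $\vec E_v$.*

(d) *The optimal moves at $z_v$ are exactly the points $y_w$ of the children of $v$, and each of them is an extremum with quadratic growth.*

*Proof* We first show that general position is open and dense among the stationary pairs. Treat the nodes one by one, descendants first. Where the conditions hold below $v$, the space $E_v$ and the family $P_v$ depend continuously on the $a_{lw}$ with $w$ a proper descendant of $v$, and on nothing else. So the conditions at $v$ are open.

For density, move $\lambda^v$ slightly within $E_v$, off the finitely many proper affine subspaces spanned by members of $P_v$. Keep the total weight of $L_v$ and the other weights fixed. Restore stationarity at $w=v$ and at the ancestors $w$ of $v$ by subtracting $A_w\lambda^w$ from all $a_{lw}$. This gives (G1).

Subject to $A_v\lambda^v=0$, the restriction of $A_v$ to $\vec E_v$ can be varied freely. We give it maximal rank on $\vec E_v$ and on every subspace spanned by vectors $\mu-\lambda^v$, $\mu\in P_v$. Then (G2) follows from (G1).

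Next, the points $z_l$ of a configuration are distinct, so the 1-jets of $g$ at these points can be varied independently. Such variations change $D\mathcal L_T(y,\lambda)$ arbitrarily. By parametric transversality, all $\mathcal L_T$ are Morse functions for a residual set of $g$.

A nondegenerate critical point has a locally unique continuation $c(g)$ to an open set $\mathcal O$ of data. By second countability, countably many such branches contain all nondegenerate critical points of all $\mathcal L_T$ for all $g$. For each branch remove the following subsets of $\mathcal O$:

- the boundary of the closed set on which $c(g)$ is optimal;
- the closed set on which general position fails.

Both are nowhere dense. For the second one, note that every nearby stationary pair is realized by a small change of $g$ which keeps the configuration and the values $g(z_l)$.

For each pair of branches, remove also the data with distinct roots and equal critical values. This set is locally closed. It has empty interior, since the values can be separated by adding a function of $x$ which is constant near each root. The remaining set $\mathcal Y$ is residual. It satisfies (a), (b) and the assertion on the values.

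*ad (c):* If $\mu\in\vec E_v$ and $B_v\mu=0$, then $(0,\mu)$ lies in the kernel of the Hessian of $\mathcal L_T$. Hence $\mu=0$.

*ad (d):* Let the children of $v$ have depth $i$, say odd. Choose a smooth $\beta\ge0$ on $Y_i$ whose zeros are exactly the $y_w$, all with positive definite Hessian. Choose a smooth $\chi$ on $Z_{i-1}$ which equals $1$ near $z_v$ and $0$ near the other nodes of that depth. Adding $\varepsilon\chi\beta$ to $g$ preserves the critical point and adds the same term to $\varphi_i$. For small $\varepsilon>0$ the configuration stays optimal by (a). Thus $\varphi_i(z_v,y)+\varepsilon\beta(y)\le\varphi_{i-1}(z_v)$ for all $y$. □

### 2.4 The local reduction

Fix $g\in\mathcal Y$, a KKT point and a tree as in Lemma 6. In the next lemma, $\varphi_i$ and $V_i$ refer to $C^2$-data $\tilde g$ in a small $C^2$-neighborhood of $g$. It plays the role of the reductions in [7,8].

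**Lemma 7** *Let $v$ have depth $i$ and write $P_v=(\mu^\alpha)$. Near $z_v$ there are $C^2$-functions $p_\alpha$ and a $C^2$-submersion $u$ into $\mathbb R^{d_v}$, depending $C^2$-continuously on $\tilde g$ and smooth for $\tilde g=g$, such that:*

(a) $V_i(z)\subset\operatorname{conv}\{Dp_\alpha(z)\mid p_\alpha(z)=\varphi_i(z)\}$. *In particular, $\varphi_i$ is a selection of the $p_\alpha$.*

(b) *All $p_\alpha$ agree on $\{u=0\}$.*

(c) *For $\tilde g=g$ we have $u(z_v)=0$ and $Dp_\alpha(z_v)=B_v\mu^\alpha$, and the components of $Du(z_v)$ span $B_v\vec E_v$.*

(d) *If $v$ is smooth and $V_i(z)$ has an element whose $Y_i$-component is sufficiently small, then $u(z)=0$.*

*Proof* Neighborhoods are shrunk without mention. In particular, we may assume that a subfamily of partial gradients of the $p_\alpha$ has its convex hull close to $0$ only if this hull contains $0$ at the base point.

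First, (a)–(c) imply (d). Under the hypothesis of (d), the vectors $A_v\mu^\alpha$ with $\alpha$ active at $z$ have $0$ in their convex hull. By (G2), $\lambda^v$ lies in the convex hull of the active $\mu^\alpha$. By (G1) and Carathéodory's theorem, these points affinely span $E_v$. Hence there are $d_v$ differences of active functions $p_\alpha$ whose derivatives at the base point span $B_v\vec E_v$. By (b) and Hadamard's lemma, their vector equals $Mu$ with a continuous matrix $M$, which is invertible by (c). The differences vanish at $z$, so $u(z)=0$.

We prove (a)–(c) by induction. At a leaf take $p=\tilde g$. Now let $w$ be a child of $v$, and let $p_\alpha,u$ be given for $w$, as functions of $(z,y)\in Z_i\times Y_{i+1}$. We construct functions $p'_\gamma(z)$, indexed by $P'_w$, and a map $u'(z)$ with $e_w$ components. They will satisfy (b) and (c), with $P'_w,E'_w$ in place of $P_v,E_v$, and, for $(z,y)$ near $z_w$,

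$$(\xi,0)\in V_{i+1}(z,y)\ \Longrightarrow\ \xi\in\operatorname{conv}\{Dp'_\gamma(z)\mid p'_\gamma(z)=\varphi_{i+1}(z,y)\}.\tag{3}$$

Note that the hypothesis of (3) holds at the base point with $\xi=B_v\lambda^w$.

*Case 1 ($w$ smooth)* By (G2), $D_yu$ is surjective, so the sets $\{y\mid u(z,y)=0\}$ are manifolds. On them $\varphi_{i+1}(z,\cdot)$ equals the common value $p$ of the $p_\alpha$. By Lemma 6(d), $y_w$ is a nondegenerate critical point of this restriction at the base point. Let $y(z)$ be its continuation and put $p'(z):=p(z,y(z))$. The derivative of $p'$ is the $z$-derivative of the associated Lagrange function, so $p'$ is of class $C^2$.

Under the hypothesis of (3), assertion (d) gives $u(z,y)=0$. By (a) and (b), $(\xi,0)$ agrees with $Dp$ on the tangent space of $\{u=0\}$. Hence $y=y(z)$ and $\xi=Dp'(z)$. This proves (3), and also $Dp'(z_v)=B_v\lambda^w$ for $\tilde g=g$. The map $u'$ has no components.

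*Case 2 ($w$ sharp)* For a basis $\gamma$, the equations $p_\alpha=p_\beta$, $\alpha,\beta\in\gamma$, have a locally unique solution $y_\gamma(z)$. Let $p'_\gamma(z)$ be the common value. If $\sum_{\alpha\in\gamma}t_\alpha=1$ and $\sum t_\alpha D_yp_\alpha=0$ at $(z,y_\gamma(z))$, then $Dp'_\gamma=\sum t_\alpha D_zp_\alpha$. At the base point this equals $B_v\mu^\gamma$.

The convex weights $t_\alpha$ on the active indices with $\sum t_\alpha D_yp_\alpha(z,y)=0$ form a polytope. Each of its vertices has at most $m_w+1$ nonzero entries, so by (G2) its support is a basis $\gamma$. For this basis $y=y_\gamma(z)$. This proves (3) and shows that $P'_w$ is nonempty.

By (G2), $D_yu$ is injective. Solve $m_w$ suitable equations of the system $u=0$ for $y=y(z)$, and substitute into the others to obtain $u'$. If $u'(z)=0$, then $y_\gamma(z)=y(z)$ for all $\gamma$, which gives (b). The components of $Du'(z_v)$ span $\{\xi\mid(\xi,0)\in B_w\vec E_w\}=B_v\vec E'_w$, which gives (c).

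Finally, take for $v$ the functions $p'_\gamma$ of all its children. By Lemma 6(d) and compactness, every optimal move at $z$ is close to some $y_w$. Hence (1) and (3) give (a). Pick one function $q_j$ from the $j$th child, and let the map $u$ for $v$ consist of all maps $u'$ and the differences $q_j-q_1$, $j\ge2$. It has $d_v$ components by (2), and (b) and (c) hold. It is a submersion by Lemma 6(c). □

## 3 Proof of the main result

### 3.1 Proof of assertion (i)

Structural stability is $C^2$-open by definition, and $\mathcal Y$ is $C^d$-dense. It therefore suffices to show that each $g\in\mathcal Y$ is structurally stable and that $\varphi_g$ is equivalent to a conical function.

*Step 1 (Coordinates)* Let $\bar x$ be a KKT point. Since $A_o=B_o$ is injective on $\vec E_o$, the root is smooth. Take $p_\alpha$ and $u$ from Lemma 7, and complete $x':=u(x)$ to coordinates $(x',x'')$ centered at $\bar x$. The function $p(x''):=\varphi_g(0,x'')$ is smooth. By Lemma 7(a) and (b), all elements of $V_0(0,x'')$ have the $x''$-component $Dp(x'')$.

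Add to $g$ a function of $x$ which equals $\langle b,x''\rangle$ near $\bar x$ and is linear in $b$. For small $b$, Lemma 6(a) yields a KKT point $x(b)$ of the new data which depends smoothly on $b$. This means $(0,-b)\in V_0(x(b))$ for the data $g$. By Lemma 7(d) we get $x'(b)=0$ and $Dp(x''(b))=-b$. Hence $D^2p(0)$ is nonsingular. By the Morse lemma we may assume

$$\varphi_g(0,x'')=\varphi_g(\bar x)+Q(x'')$$

with a nondegenerate quadratic form $Q$. Lemma 7(d) now shows that $\bar x$ is an isolated KKT point. So the closed set $\Sigma$ of KKT points is finite.

For $\tilde g$ near $g$, with corresponding map $\tilde u$, the restriction of $\varphi_{\tilde g}$ to $\{\tilde u=0\}$ has a unique critical point $\tilde x$ near $\bar x$. Choose a diffeomorphism $\Phi_{\tilde g}$ of $X$, depending $C^2$-continuously on $\tilde g$ with $\Phi_g=\mathrm{id}$, which pulls the chart $(\tilde u,x''-x''(\tilde x))$ back to $(x',x'')$ on a fixed neighborhood of each $\bar x\in\Sigma$. Put $\tilde\varphi:=\varphi_{\tilde g}\circ\Phi_{\tilde g}$. Near $\bar x$ this is a selection of functions $\tilde p_\alpha$ which are $C^2$-close to the $p_\alpha$. They agree on $\{x'=0\}$, and their common restriction $\tilde p$ is critical at $0$.

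*Step 2 (Points with $x'\ne0$)* Since $B_o\lambda=0$, the vectors $\xi_\alpha:=B_o\mu^\alpha$ lie in $B_o\vec E_o$. So they are linear forms in $x'$. Fix a unit vector $\theta\in\mathbb R^{d_o}$ and consider

$$\frac{\tilde\varphi(x',x'')-\tilde\varphi(0,x'')}{|x'|}\qquad\text{as}\quad\big(x,\,x'/|x'|,\,\tilde g\big)\to(0,\theta,g).\tag{4}$$

If $\alpha$ is active at $x$, this quotient equals the one for $\tilde p_\alpha$, which tends to $\langle\xi_\alpha,\theta\rangle$. The quotient is continuous, and the limit can be taken along connected neighborhoods. Hence (4) converges to one of the finitely many numbers $\langle\xi_\alpha,\theta\rangle$, say $H(\theta)$. Moreover, eventually only indices with $\langle\xi_\alpha,\theta\rangle=H(\theta)$ are active.

The homogeneous extension $H(x')$ is the directional derivative of $\varphi_g$ at $\bar x$, and it is a continuous selection of the $\xi_\alpha$. By compactness of the sphere,

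$$R(x):=\varphi_g(\bar x)+H(x')+Q(x'')-\varphi_g(x)=o(|x'|)\quad\text{as }x\to0.\tag{5}$$

The set $K(\theta):=\operatorname{conv}\{\xi_\alpha\mid\langle\xi_\alpha,\theta\rangle=H(\theta)\}$ lies in an affine hyperplane of $\mathbb R^{d_o}$. If it contained $0$, then $0$ would be a convex combination of at most $d_o$ of the $\xi_\alpha$. This contradicts (G1) and Lemma 6(c).

In the limit (4), the sets $\partial\varphi_g(x)$, $\partial\tilde\varphi(x)$ and $\partial H(x')$ eventually lie in any given neighborhood of $K(\theta)$. Separating $K(\theta)$ from $0$ and using compactness again, we obtain $c>0$ with the following property.

(∗) *For $\tilde g$ near $g$ and $x$ near $0$ with $x'\neq0$, there is a unit vector on which all elements of $\partial\varphi_g(x)$, $\partial\tilde\varphi(x)$ and $\partial H(x')$ are at least $c$.*

*Step 3 (Stability)* We claim that $\varphi_g$ and $\tilde\varphi$ have common ascent directions outside $\Sigma$. Near $\bar x$ and for $x'\ne0$ this is (∗). For $x'=0\ne x''$ the vector $(0,\nabla Q(x''))$ works, since $|D\tilde p(x'')-DQ(x'')|\le\varepsilon|x''|$ with small $\varepsilon$. On the remaining compact set we have $0\notin V_0(x)$, and the claim follows from Lemma 3.

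As $\varphi_g$ is injective on $\Sigma$, there is an increasing diffeomorphism $\tau$ of $\mathbb R$ with $\tau\circ\tilde\varphi=\varphi_g$ on $\Sigma$. It does not change ascent directions. By Lemma 4, $g$ is structurally stable.

*Step 4 (Conical form)* Let $\chi$ be a cutoff function equal to $1$ for $|x|\le\rho$ and to $0$ for $|x|\ge2\rho$, with $|D\chi|=O(1/\rho)$. Put $S(x):=\max\{1,\rho/|x|\}$. Near each $\bar x\in\Sigma$ replace $\varphi_g$ by

$$F:=(1-\chi)\varphi_g+\chi\cdot\big(\varphi_g(\bar x)+H+Q\big)+(S-1)Q.$$

For $|x|\le\rho$, the function $F-F(\bar x)=H(x')+\rho Q(x'')/|x|$ is Lipschitz and homogeneous of degree one.

Let $x'\ne0$ and $|x|\le2\rho$. Every element of $\partial F(x)$ differs from an element of $(1-\chi)\partial\varphi_g+\chi\partial H$ by $R\,D\chi+O(\rho)$. By (5) this error tends to zero with $\rho$. So for small $\rho$, (∗) gives a common ascent direction of $F$ and $\varphi_g$.

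Let $x'=0\ne x''$. Then $R=0$, and the $x''$-components of the elements of $\partial F(x)$ have the form $S\nabla Q-bQx''/|x''|^2$ with $0\le b\le S$. A common ascent direction is $(0,Q(x'')x'')$ if $Q(x'')\ne0$, and $(0,\nabla Q(x''))$ otherwise.

Lemmas 4 and 5 now prove (i). The same directions are ascent directions of $H+Q$. Hence

$$\text{the germ of $\varphi_g$ at $\bar x$ is right equivalent to } H(x')+Q(x'').\tag{6}$$

### 3.2 Proof of assertion (ii)

A *linear tree* is a tree $T$ of depth $k$ in which every node of depth $i<k$ carries a variable in $\mathbb R^{m_i}$, $m_i\ge1$, and every leaf $l$ carries a linear form $G_l$ in the variables of its ancestors. Put $H_l:=G_l$. If the children $w$ of $v$ have odd (even) depth, let $H_v$ be the maximum (minimum) of $H_w$ over all children and all values of their variables. Define sets $V_v$ as in (1). We write $H_T$ and $V_T$ for these objects at the root.

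**Definition 8** A linear tree is *rigid* if the following holds.

(R1) The map $(t,\omega)\mapsto(t+G_l(\omega))_l$ is bijective, where $t\in\mathbb R$ and $\omega$ collects all variables.

(R2) For each node $w$ other than the root and the leaves, if the variables of its ancestors vanish, then $0$ is the unique optimizer of $H_w$ in the variable of $w$.

By (R2) and backward induction, all $H_w$ are finite, Lipschitz and positively homogeneous. At a maximizing node with variable $\eta$ and preceding variables $\omega$ we have

$$H_w(\omega,\eta)\le C|\omega|-c|\eta|,\qquad c>0,\tag{7}$$

and at a minimizing node the same holds for $-H_w$. So optimal moves satisfy $|\eta|=O(|\omega|)$.

**Lemma 9** *Let $T$ be rigid, $\dim Y_i=m_i$ for $1\le i<k$, and $\dim Y_k\ge1$. Then there is a smooth function $G$ on $\{|x|\le3\}\times Y_1\times\dots\times Y_k$ with $\varphi_G=H_T$ and $V_0=V_T$.*

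*Moreover, to each $\tilde g$ which is $C^2$-close to $G$ over $\{|x|\le2\}$ one can assign a point $x(\tilde g)$, tending to $0$ as $\tilde g\to G$, with the following property. If $g_\nu\to G$, $0<|x_\nu|\le1$ and $x_\nu/|x_\nu|\to\theta$, then every limit of elements of the sets $V_0(x(g_\nu)+x_\nu)$, formed with $g_\nu$, belongs to $V_T(\theta)$.*

*Proof* Choose radii $R_0=3,R_1,\dots$ such that optimal variables of depth $i$ have norm less than $R_i$ whenever the preceding ones have norms at most $2R_j$, $j<i$.

Starting with the forms $G_l$, we define for each node $v$ of depth $i-1$ a function $G_v$. It depends on the variables of $v$ and its ancestors, and on $y_i,\dots,y_k$. Choose disjoint charts in $Y_i$, one for each child $w$, and identify the chart coordinate with the variable of $w$, of norm less than $2R_i$. Let $\beta\ge0$ be smooth on $Y_i$ and vanish exactly on the closed balls of radius $R_i$ in these charts. For $i=k$, let $\beta$ instead vanish exactly at the chart centers, with positive definite Hessians.

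Take a smooth function which equals $G_w$ near the zero set of $\beta$ in the chart of $w$. Subtract ($i$ odd) or add ($i$ even) a large multiple of $\beta$, and call the result $G_v$. By induction, the minimax value of $G_v$ is $H_v$, and its optimal moves are those of the linear tree. Since $D\beta=0$ at these moves, $G:=G_o$ has the first property.

Let $\tilde g$ be near $G$ and $x$ near $0$. All successive optimal moves are then near the chart centers. On the last level they are nondegenerate critical points. Eliminating them leaves the same tree, with leaf functions $\tilde G_l$ at a small $C^1$-distance $\varepsilon$ from the $G_l$, and does not change $V_0$. By (R1) there is a unique $(\tilde t,\tilde\omega)$ near $0$ with $\tilde G_l(\tilde\omega)=\tilde t$ for all $l$. Let $x(\tilde g)$ be the root component of $\tilde\omega$, and translate $(\tilde t,\tilde\omega)$ to $0$.

On fixed neighborhoods of $0$, the perturbed values and optimal moves satisfy

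$$|\tilde H_v(\omega)-H_v(\omega)|\le C'\varepsilon|\omega|,\qquad|\eta|\le C'|\omega|.$$

In fact, the first estimate holds at the leaves. If it holds at the children of $v$, then (7) and comparison with $\eta=0$ give the second one at $v$. This in turn gives the first one at $v$.

Now suppose $x_\nu\to0$, and divide all variables and values by $|x_\nu|$. The value functions converge locally uniformly to the $H_v$, the optimal moves stay bounded, and the derivatives of the leaf functions converge. The closedness argument of Lemma 3 gives the assertion. If $x_\nu$ stays away from $0$, it follows from Lemma 3 itself, since $V_T$ is constant along rays. □

The crucial point is that rigid trees produce arbitrary differences of polyhedral support functions. We write $h_U$ for the support function of $U$.

Let $U,W\subset\mathbb R^N$ be polytopes, $W$ with interior points. Let $r\ge2$ be at least the number of vertices of $U$, and let $P$ be a regular $3r$-gon inscribed in the unit circle. Assign to each vertex $\sigma$ of $P$ a vertex $a_\sigma$ of $U$, surjectively and invariantly under rotation by $2\pi/3$.

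**Lemma 10**

(a) *There is a rigid linear tree of depth three with root variable $(x,q)\in\mathbb R^N\times\mathbb R^2$ such that*

$$H_T(x,q)=\max_\sigma\big(\langle a_\sigma,x\rangle+\langle\sigma,q\rangle\big)-h_W(x),\tag{8}$$

$$V_T(x,q)\subset\operatorname{conv}\{(a_\sigma-\zeta,\sigma)\mid\sigma\text{ attains the maximum in (8)},\ \zeta\in\partial h_W(x)\}.\tag{9}$$

(b) *There is a rigid linear tree of depth four with root variable $x\in\mathbb R^N$ such that $H_T=h_W-h_U$ and $V_T\subset\partial h_W-\partial h_U$. Here $m_1=2$, $m_3=3r-3$, and $m_2$ is any sufficiently large number.*

*Proof* *ad (a):* Put $F_\sigma:=(a_\sigma-W)\times\{\sigma\}$. We use the polytope of Cayley type

$$\Lambda:=\operatorname{conv}\bigcup_\sigma F_\sigma,$$

whose points are written $(\xi,\pi)\in\mathbb R^N\times\mathbb R^2$. Its slice at $\pi=\sigma$ is $F_\sigma$.

Let $\kappa_j(\pi)\ge0$, $j\in J$, be the $3r$ edge inequalities of $P$, scaled so that $\sum\kappa_j=1$. Let $\ell_i(\xi,\pi)\ge0$, $i\in I$, consist of the facet inequalities of $\Lambda$ which depend on $\xi$, and of one or more affine functions positive on $\Lambda$. Choose the latter, and the scaling, so that $\sum\ell_i=1$. Then $\Lambda=\{\ell_i\ge0,\ \kappa_j\ge0\}$, and all $\ell_i$ are positive on the relative interior of each $F_\sigma$.

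To $(\alpha,\beta)\in\mathbb R^I\times\mathbb R^J$ associate the affine functions

$$b:=\sum_j\beta_j\kappa_j,\qquad e:=\tfrac12\Big(\sum_i\alpha_i\ell_i+b\Big).$$

Since $P$ and $\Lambda$ are bounded, every affine function of $\pi$ occurs as $b$, and every affine function of $(\xi,\pi)$ occurs as $e$. Hence there are linear coordinates $(t,x,q,y,z)$ on $\mathbb R^I\times\mathbb R^J$ with the following properties:

- $e(\xi,\pi)=t+\langle\xi,x\rangle+\langle\pi,q\rangle$;
- $(t,x,q,y)$ are coordinates for the pairs $(\alpha,b)$;
- increasing $t$ adds the same amount to all $\alpha_i$ and $\beta_j$.

Here $y\in\mathbb R^{|I|-N}$ and $z\in\mathbb R^m$ with $m=3r-3$. Choose linear forms $c_0,\dots,c_m$ which span the dual of $\mathbb R^m$ and have sum zero. Setting $t=0$, we define the tree by the expression

$$\max_y\ \min\Big\{\min_z\max_{j\in J}\beta_j,\ \ \min_{z_i}\max_{0\le s\le m}\big(\alpha_i+c_s(z_i)\big)\ \ (i\in I)\Big\}.$$

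Condition (R1) holds by construction. The node with variable $z_i$ satisfies (R2) and has the optimal value $\alpha_i$.

At the node with variable $z$, the relations $b=0$ and $\beta\le0$ imply $\beta=0$, which is (R2). Its optimal value is $\max_Pb$. Indeed, $b\le\max_j\beta_j$ on $P$, and by Farkas' lemma $\max_Pb-b$ is a nonnegative combination of the $\kappa_j$.

It remains to maximize $\min\{\min_i\alpha_i,\max_Pb\}$ for given $e$. If all $\alpha_i$ and some $b(\sigma)$ are at least $t'$, then $e\ge t'$ on $F_\sigma$. Conversely, let $e\ge t'$ on $F_\sigma$. Farkas' lemma gives $2(e-t')=\sum\alpha'_i\ell_i+b'$ with $\alpha'\ge0$ and an affine function $b'$ of $\pi$ vanishing at $\sigma$. So the optimal value is $\max_\sigma\min_{F_\sigma}e$, which is (8).

If $e=0$, $\alpha\ge0$ and $b(\sigma)\ge0$, evaluation at a relative interior point of $F_\sigma$ gives $\alpha=0$, and hence $b=0$. This is (R2) for $y$.

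To prove (9), consider an element $(\xi,\pi)$ of $V_T(x,q)$ which stems from a single optimal $y$. It is given by convex weights on the forms $\alpha_i$ and $\beta_j$, and the weighted sum of these forms is identically $e(\xi,\pi)$. The weights are therefore $\ell_i(\xi,\pi)/2$ and $\kappa_j(\pi)/2$. In particular, $(\xi,\pi)\in\Lambda$. Only optimal moves carry weight, so at this $y$ we have

$$b(\pi)=\max_Pb=H_T,\qquad\alpha_i\ge H_T\ \text{ with equality if }\ell_i(\xi,\pi)>0.$$

Write $(\xi,\pi)$ as a convex combination, with positive coefficients, of points $(\xi',\sigma)\in F_\sigma$. For each of them $b(\sigma)=H_T$, and $\ell_i(\xi',\sigma)=0$ whenever $\ell_i(\xi,\pi)=0$. Thus $e(\xi',\sigma)=H_T$, while $e\ge H_T$ on $F_\sigma$. So $\sigma$ attains the maximum in (8), and $a_\sigma-\xi'\in\partial h_W(x)$.

*ad (b):* By the rotation invariance, $H_T(x,q)\ge H_T(x,0)+|q|/2$ in (8). Hence minimization over $q$ satisfies (R2), has the unique solution $q=0$, and yields $h_U-h_W$. Add this minimization as a new first level and change the signs of all leaf forms. The inclusion follows from (9). □

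Every cone $f_0$ can be approximated by such differences. For large $c$, both $f_0+c|\cdot|$ and $c|\cdot|$ are support functions of convex bodies, and they are differentiable outside the origin. If these bodies are approximated by polytopes, the subdifferentials converge uniformly on the unit sphere. Thus, for each $\varepsilon>0$, there are polytopes $U,W$ with interior points such that

$$|\xi-Df_0(x)|\le\varepsilon\quad\text{for all }x\ne0,\ \xi\in\partial h_W(x)-\partial h_U(x).\tag{10}$$

Now let $f$ be conical, with singular set $\Sigma$. It suffices to treat $k=4$, since further factors can be points. After rescaling, the charts around the points $\bar x\in\Sigma$ are disjoint and contain the ball $\{|x|\le3\}$. In each chart fix a cutoff function $\chi$, equal to $1$ for $|x|\le2$ and supported in $\{|x|<3\}$.

Apply (10), Lemma 10(b) and Lemma 9 to each cone $f_0=f-f(\bar x)$. We may use the same numbers $r$ and $m_2$, and hence the same spheres $Y_i$, for all $\bar x$. Put

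$$g:=\chi\cdot(f(\bar x)+G)+(1-\chi)f$$

over these charts, and $g:=f$ elsewhere. Where $\chi>0$, the optimal moves are those of $G$, and (1) gives

$$V_0=\chi V_T+(1-\chi)Df+(H_T-f_0)D\chi.$$

Elsewhere $V_0=\{Df\}$. By (10) we have $|H_T-f_0|\le\varepsilon|x|$. In a fixed Riemannian metric, $|Df|$ is bounded away from zero on $X\setminus\Sigma$. For small $\varepsilon$, all elements of $V_0(x)$ are therefore within $|Df(x)|/3$ of $Df(x)$, for every $x\notin\Sigma$.

Let $\tilde g$ be $C^2$-close to $g$. Choose a diffeomorphism $\Phi$ of $X$, $C^1$-close to the identity, which on the unit ball of each chart is the translation by the point provided by Lemma 9. Then the pullback of $V_0(\Phi(x))$, formed with $\tilde g$, lies within $|Df(x)|/2$ of $Df(x)$ for all $x\notin\Sigma$. This follows from Lemma 9 on the unit balls and from Lemma 3 elsewhere.

So $\nabla f$ is a common ascent direction of $f$ and $\varphi_{\tilde g}\circ\Phi$. Adjust the values on $\Sigma$ as in Step 3 and apply Lemma 4. It follows that $\varphi_{\tilde g}$ is equivalent to $f$ for all $\tilde g$ near $g$, which proves (ii).

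**Remark 11** The function $\sin a\,\sin b\,\sin(a+b)$ on the torus $(\mathbb R/\pi\mathbb Z)^2$ has exactly three critical points. Two are nondegenerate extrema, and at the third it equals $x_1x_2(x_1+x_2)$ in suitable coordinates. Radial changes of variables make it conical. The above proof then gives a $C^2$-open set of data of depth four with exactly three KKT points. The Morse inequalities would require four.

### 3.3 Proof of assertion (iii)

*Necessity.* For a linear or nondegenerate quadratic form, the set of negative values has at most two local components at the origin. For each $N\ge2$ there is a cone $f_0$ on $\mathbb R^N$ for which it has three.

Let $k\ge4$ and $n\ge2$, and take $N=n$. Extend $f_0$ from a coordinate ball to a function on $X$ whose other critical points are nondegenerate, with distinct nonzero values. Radial changes of variables make this function conical, and (ii) applies.

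Let $k=3$ and $n\ge4$, and take $N=n-2$. Approximate $f_0$ by $h_U-h_W$ as in (10), and use Lemma 10(a). We compare $V_T$ with the generalized gradient of

$$\hat f(x,q):=f_0(x)+|q|.$$

If $q\ne0$, every maximizing $\sigma$ in (8) satisfies $\langle\sigma,q\rangle\ge|q|/2$, so both sets are positive on $(0,q)$. If $q=0\ne x$, both are positive on $(\nabla f_0(x),0)$, provided that $\varepsilon$ is small.

By Lemma 9, compactness of the sphere and Lemma 4, all data near $G$ have a germ equivalent to $\hat f$. Extend $G$ over $X$ by a cutoff. By (i), some nearby data are structurally stable. Their minimax function is not topologically Morse, since $\{\hat f<0\}$ has three local components.

*Sufficiency.* For $n=1$ the assertion follows from (i). In the other cases we may assume $k=3$, by adding points as factors, and $g\in\mathcal Y$. At a point which is not a KKT point, $\varphi_g$ increases strictly along parallel lines, so it is a topological coordinate. At a KKT point we use (6) and compute $H$.

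For a node $w$ of depth $i$, let $H_w$ now denote the directional derivative of $\varphi_i$ at $z_w$. For $w\neq o$, consider the optimal value of $\varphi_i(z,\cdot)$ near $y_w$. At a local optimizer $y$, the set $V_i(z,y)\supset\partial\varphi_i(z,y)$ contains an element $(\xi,0)$. By (3), this optimal value is thus a selection of the $p'_\gamma$. Let $H'_w$ be its directional derivative. Then $H_v$ is the maximum or minimum of the $H'_w$ over the children $w$ of $v$.

For smooth $w$ the function $H'_w$ is linear. For sharp $w$, the point $\eta=0$ is the only optimizer of $H_w(0,\eta)$. Indeed, at another one, $0$ would be a convex combination of vectors $A_w\mu^\alpha$ orthogonal to $\eta$, and hence of at most $m_w$ of them, contradicting (G2). So the local optimizers move by $O(|\zeta|)$ when $z$ moves by $\zeta$. Consequently $H'_w(\zeta)$ is the optimal value of $H_w(\zeta,\cdot)$.

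Put $\Lambda_w:=\{\mu\in E'_w\mid\mu\ge0\}$. This polytope has dimension $e_w$ and contains $\lambda^w$ in its relative interior. Let $v$ have depth one. For its children $w$, linear programming duality shows that $H'_w$ is the support function of $B_v\Lambda_w$.

Let $\Pi$ be the product of these $\Lambda_w$, and put $s:=\dim\Pi$. For a nonempty face $\Gamma=\prod\Gamma_w$ of $\Pi$ put $J_\Gamma:=\operatorname{conv}\bigcup\Gamma_w$. This is a face of the join $J_\Pi=\{\mu\in E_v\mid\mu\ge0\}$, with the same codimension as $\Gamma$. With $\sigma$ running through the vertices of $\Pi$, we have

$$H_v=\min_wH'_w=\max_\sigma\min_{\mu\in J_\sigma}\langle B_v\mu,\cdot\rangle.$$

Suppose that $v$ is sharp. Uniqueness of the maximizer $\eta=0$ means that $0\in\operatorname{int}A_vJ_\sigma$ for all $\sigma$. Hence $E'_v$ meets the relative interior of each $J_\Gamma$ transversally. The sets $F_\Gamma:=J_\Gamma\cap E'_v$ are thus distinct faces of $\Lambda_v$, with the same codimensions as the $\Gamma$. Duality gives

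$$H'_v=\max_\sigma\min_{\mu\in F_\sigma}\langle B_o\mu,\cdot\rangle.$$

On the dual space of $\vec E'_v$ put

$$\psi_v(x_v):=\max_\sigma\min_{\mu\in F_\sigma}\langle\mu-\lambda^v,x_v\rangle.\tag{11}$$

For smooth $v$ this space is trivial, and we put $\psi_v:=0$.

Let $c_v$ be the total weight of $\lambda$ on $L_v$. Put $t_v:=\langle B_o\lambda^v,x'\rangle$, and let $x_v$ be the restriction of $\langle B_o\,\cdot\,,x'\rangle$ to $\vec E'_v$. By Lemma 6(c) and (2), these are linear coordinates for $x'$, subject only to $\sum c_vt_v=0$. The homeomorphic substitution $t'_v:=t_v+\psi_v-\sum_{v'}c_{v'}\psi_{v'}$ gives

$$H=\max_v\big(t_v+\psi_v(x_v)\big)=\sum_vc_v\psi_v(x_v)+\max_vt'_v.$$

On the hyperplane $\sum c_vt'_v=0$ the last term is positive outside the origin, so it is right equivalent to a sum of squares. It remains to show that each $\psi_v$ with $v$ sharp is right equivalent to a nonzero linear or a nondegenerate quadratic form.

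If $s=0$, then $F_\sigma=\Lambda_v$. Hence $\psi_v$ is negative outside the origin and is right equivalent to $-|x_v|^2$. This settles $k\le2$, where each node of depth two has a single leaf.

From now on let $n\le3$, so that $s\le e_v\le3$. We first show that $\psi_v$ has ascent directions outside the origin. It is a selection of the forms $\mu-\lambda^v$, $\mu\in P'_v$, and the forms active at $x_v\neq0$ lie in an affine hyperplane. If $0\in\partial\psi_v(x_v)$, then $\lambda^v$ is a convex combination of at most $e_v$ members of $P'_v$. On the other hand, $\lambda\in\operatorname{conv}P_o$ by Lemmas 6(c) and 7. So for every other child $v'$ of the root, $\lambda^{v'}$ is a convex combination of at most $e_{v'}+1$ members of $P'_{v'}$. By (2), this contradicts (G1) at the root.

Next we claim that one of the sets $\{\psi_v>0\}$ and $\{\psi_v<0\}$ is a union of at most two open convex sets.

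*Case 1 ($s\le1$)* There are at most two vertices $\sigma$, and (11) gives the claim for $\{\psi_v>0\}$.

*Case 2 ($s=e_v$)* The faces $F_\sigma$ are points, so $\psi_v$ is convex, and so is $\{\psi_v<0\}$.

*Case 3 ($s=2$, $e_v=3$)* Here $\Pi$ is a polygon. The $F_\sigma$ are distinct edges of the three-dimensional polytope $\Lambda_v$. Consecutive ones lie in a common facet, and these facets are distinct as well. Joining the midpoints of consecutive edges gives a simple closed curve on the boundary of $\Lambda_v$. It crosses each $F_\sigma$ once and meets no other edge. By the Jordan curve theorem, the vertices of $\Lambda_v$ split into two classes $C_1,C_2$ such that the $F_\sigma$ are exactly the edges between the classes.

The vertices of a polytope in a closed halfspace induce a connected graph, since each of them is joined to the maximal face by a monotone edge path. Therefore the halfspace $\{\mu\mid\langle\mu-\lambda^v,x_v\rangle\ge0\}$ contains some $F_\sigma$ if and only if it meets both classes. By (11),

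$$\{\psi_v<0\}=\bigcup_{j=1,2}\{x_v\mid\langle\mu-\lambda^v,x_v\rangle<0\text{ for all }\mu\in C_j\},$$

and the claim is proved.

By Lemma 5, $\psi_v$ is right equivalent to a cone $f_0$. For a homogeneous function, the part of a sign set inside a ball around the origin has homology independent of the radius. This homology is therefore an invariant of the germ. By the claim, one of the smooth domains $\{f_0\ge0\}$, $\{f_0\le0\}$ in $S^{e_v-1}$ has the homology of at most two points. As $e_v\le3$, it consists of at most two disjoint balls.

A diffeomorphism of the sphere carries this domain to the corresponding domain of a definite quadratic form, a linear form or an indefinite nondegenerate quadratic form, according as there are zero, one or two balls. Two cones with the same signs have a smooth positive quotient outside the origin, so they are right equivalent by a radial change of variables. Each of the forms just listed is radially equivalent to a cone with the same signs. This completes the proof of Theorem 1.

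**Remark 12** In (ii) the dimensions of $Y_2$ and $Y_3$ depend on $f$. We have not determined which types occur for prescribed index manifolds. For $k=3$ and $n\ge4$, the argument above realizes $f_0(x)+|q|$ stably for every cone $f_0$ on $\mathbb R^{n-2}$, but it does not give the complete list of types.

## References

1. Agrachev, A.A., Pallaschke, D., Scholtes, S.: On Morse theory for piecewise smooth functions. J. Dyn. Control Syst. **3**, 449–469 (1997)
2. Barbet, L., Dambrine, M., Daniilidis, A., Rifford, L.: Sard theorems for Lipschitz functions and applications in optimization. Israel J. Math. **212**, 757–790 (2016)
3. Bartels, S.G., Kuntz, L., Scholtes, S.: Continuous selections of linear functions and nonsmooth critical point theory. Nonlinear Anal. **24**, 385–407 (1995)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Djelassi, H., Mitsos, A.: Global solution of semi-infinite programs with existence constraints. J. Optim. Theory Appl. **188**, 863–881 (2021)
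6. Guddat, J., Jongen, H.Th.: Structural stability in nonlinear optimization. Optimization **18**, 617–631 (1987)
7. Günzel, H., Jongen, H.Th., Stein, O.: Generalized Semi-Infinite Programming: on generic local minimizers. J. Glob. Optim. **42**, 413–421 (2008)
8. Jongen, H.Th., Shikhman, V.: Generalized Semi-Infinite Programming: the Nonsmooth Symmetric Reduction Ansatz. SIAM J. Optim. **21**, 193–211 (2011)
9. Jongen, H.Th., Shikhman, V.: General semi-infinite programming: critical point theory. Optimization **60**, 859–873 (2011)
10. Matov, V.I.: The topological classification of germs of the maximum and minimax functions of a family of functions in general position. Russ. Math. Surv. **37**(4), 127–128 (1982)
11. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
12. Weber, G.-W.: On the topology of generalized semi-infinite optimization. J. Convex Anal. **9**, 665–691 (2002)
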